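\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rint}{R^{\mathrm{int}}}

\title{Optimal One-Bit Compression of Sparse Data via Feature Purification:\\ Beyond Rotations and the Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On Gaussian data, the best two-layer autoencoder with sign activation and $r\le 1$ hidden nodes per coordinate has loss $1-2r/\pi$. For sparse data the optimum has been open. \citet{kogler2024} prove that gradient descent still reaches only $1-2r/\pi$ on sparse Gaussian data, and they give evidence for a phase transition between two solutions, a random rotation and the identity. We show that the global optimum behaves differently. Our tool is a purification lemma: sign nodes that each mix many features can be combined linearly into gated nodes that each carry one feature, at an average cost of $1+o(1)$ sign nodes per feature. We prove that (i) for sparse Rademacher data neither solution is optimal at any density $p\in(0,1)$, and the optimal loss is within $r\sqrt{2p}$ of the rank bound $1-r$; (ii) for sparse Gaussian data gradient descent misses the optimum for all $p\le 0.4$, and loss $1-\pi r/4+o(1)$ is attainable as $p\to0$; (iii) if the nodes have intercepts, the optimal loss tends to $1-r$ for every amplitude distribution with finite variance.
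\end{abstract}

\section{Introduction}

The two-layer autoencoder $x\mapsto A\sgn(W^\top x)$ is a basic model of learned compression. It stores a vector of $d$ coordinates in $H=rd$ bits and reconstructs it with a linear map. For standard Gaussian data and $r\le1$, \citet{shevchenko2023} show that the smallest loss per coordinate is $1-2r/\pi$. A linear autoencoder with the same number of nodes has loss $1-r$. Thus a bit recovers a fraction $2/\pi$ of the variance that a real number recovers.

One expects sparse data to be easier. \citet{kogler2024} ask to what degree this autoencoder can use such structure, and their findings are mostly negative. On sparse Gaussian data, they prove that gradient descent converges to the loss $1-2r/\pi$, however sparse the data are. For other distributions, their experiments end either at a random rotation or at the identity, and they conjecture that stochastic gradient descent (SGD) selects the better of the two. They describe the switch as a phase transition in the optimal weights. In their main example, sparse Rademacher data with density $p$, it occurs at $p=2/\pi$, and above this value they refer to the identity as the global minimum. To gain from sparsity, they then turn to nonlinear and deeper decoders.

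This leaves open whether the limitation belongs to the architecture or to the training. In other words, what is the best loss of a two-layer one-bit autoencoder on sparse data, and does one of the two candidates attain it?

Our approach to this question has a parallel in the theory of adversarial training. \citet{xing2024} study two-layer networks under a sparse coding model and analyze the optimal solution directly. A hidden node in their network has a gate, and sparsity ensures that it rarely receives two active features at once. The robust networks turn out to be the \emph{purified} ones, in which each node carries a single feature. Gated and purified nodes are also what a linear decoder needs. A sign node has no gate, and one bit cannot report both the presence and the sign of a feature. We show that such nodes can nevertheless be placed in the \emph{linear span} of the sign nodes at almost no cost.

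We obtain the following results.

~(1) We prove a purification lemma: on sparse data, a sum of any fixed number of gates can be applied to each feature with $1+o(1)$ sign nodes per feature. Consequently, with intercepts, the optimal loss tends to the rank bound $1-r$ as $p\to0$, for every amplitude distribution. (Section~\ref{sec:purification})

~(2) In the exact model of \citet{kogler2024}, which has no intercepts, we show that the two-phase description fails for the global optimum. For sparse Rademacher data it fails at every $p\in(0,1)$, and the optimal loss tends to $1-r$ as $p\to0$. For sparse Gaussian data it fails at every $p\le0.4$, so gradient descent provably stops at a suboptimal solution. (Section~\ref{sec:nointercept})

~(3) We show that the sign nodes themselves have to be mixed. For very sparse Rademacher data and at most $m$ features per node, the optimal loss exceeds the rank bound by $\Theta(r/m)$. We also extend the sparse limit to ReLU nodes and to arbitrary functions of the features. (Section~\ref{sec:other})

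\section{Related Works}

\paragraph{Feature purification}
The notion is due to \citet{allen2020}, who follow the trajectory of adversarial training. \citet{xing2024} obtain purification from the optimality of the adversarial loss and carry it over to contrastive learning and downstream tasks. With the latter work we share the gated single-feature node as the target, and the reduction to inputs with one active feature per node. Their network class requires all weights on a given feature to have the same sign, so the contributions of different nodes cannot cancel. Our purification works by cancellation.

\paragraph{Shallow autoencoders}
The linear case reduces to principal component analysis \citep{baldi1989}. \citet{nguyen2021} and \citet{refinetti2022} study the training of nonlinear autoencoders, and \citet{cui2023} study denoising. The works closest to ours are \citet{shevchenko2023} and \citet{kogler2024}. To our knowledge, the better of the two candidates of \citet{kogler2024} was the best known solution for sparse data with a linear decoder. Sign measurements of sparse vectors are also the subject of one-bit compressed sensing \citep{boufounos2008}, where the decoder is nonlinear. In that setting, \citet{knudson2016} use intercepts to recover the scale of the signal.

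\paragraph{Computation in superposition}
\citet{elhage2022} observe that nodes which mix sparse features can compute nonlinear functions of them, such as the absolute value. \citet{hanni2024} and \citet{adler2024} give constructions for Boolean functions, and \citet{garg2026} bound the dimension needed to read each feature linearly. See \citet{shi2026} for a survey. These constructions tolerate a small interference on every inactive output, or remove it with a further nonlinearity. For us the interference is summed over all outputs and the decoder is linear, so it must be cancelled. Two of our ingredients are classical: lines in a finite plane, used for superimposed codes by \citet{kautz1964}, and the representation of a decision list \citep{rivest1987} as a threshold function with geometrically decreasing weights.

\section{Model Setups}\label{sec:setup}

\subsection{Data Generation Model}

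\begin{assumption}[Sparse features]\label{ass:data}
The features $X_1,\dots,X_d$ are i.i.d., with
\[
X_j=Y_j/\sqrt p,\qquad Y_j=\xi_jZ_j .
\]

~(1) The mask $\xi_j$ is Bernoulli with mean $p\in(0,1)$. Feature $j$ is \textbf{active} if $\xi_j=1$.

~(2) The amplitude $Z_j$ is independent of $\xi_j$. It is a copy of a variable $Z$ whose law does not depend on $p$, with $\E Z=0$, $\E Z^2=1$ and $P(Z=0)=0$.
\end{assumption}

Thus $\E XX^\top=I_d$. The data are \textbf{sparse Rademacher} if $Z$ is uniform on $\{\pm1\}$ and \textbf{sparse Gaussian} if $Z\sim N(0,1)$. If one observes $MX$ for an orthogonal matrix $M$, the optimal loss below is unchanged, since $M$ can be absorbed into the weights. For the same reason we may write a node in terms of $Y$ instead of $X$.

\subsection{Two-Layer Autoencoder}

For $W,A\in\R^{d\times H}$ and an intercept $b\in\R^H$, the autoencoder and its loss are
\[
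\widehat X=A\sgn(W^\top X+b),\qquad \mathcal L(A,W,b)=\frac1d\,\E\|X-\widehat X\|^2 .
\]
The column $W_h$ is the weight vector of hidden node $h$. The node is \textbf{pure} if $\|W_h\|_0\le1$ and \textbf{mixed} otherwise. Each node outputs one bit, and we set $\sgn(0)=1$. The upper bounds in Section~\ref{sec:nointercept} also hold if ties are broken at random; see Appendix~\ref{app:nointercept}.

\begin{definition}
For a rate $r\in(0,1]$ and $H=\lfloor rd\rfloor$, the optimal losses without and with intercepts are
\[
R_p(r)=\limsup_{d\to\infty}\ \inf_{A,W}\mathcal L(A,W,0),\qquad
\Rint_p(r)=\limsup_{d\to\infty}\ \inf_{A,W,b}\mathcal L(A,W,b).
\]
\end{definition}

We always take $r\in(0,1]$. Constants hidden in $O(\cdot)$ are absolute unless stated otherwise.

\subsection{Benchmarks}

The output lies in the column space of $A$, which has dimension at most $H$. Since $\E XX^\top=I_d$, this gives the \textbf{rank bound}
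\begin{equation}\label{eq:rank}
R_p(r)\ \ge\ \Rint_p(r)\ \ge\ 1-r .
\end{equation}

The two candidates of \citet{kogler2024} take $W$ to be $H$ columns of a random rotation or of the identity, with $A$ proportional to $W$. By their Proposition 4.2, the limiting losses are
\begin{equation}\label{eq:candidates}
R_{\mathrm{Haar}}=1-\frac2\pi\,r,\qquad R_{\mathrm{Id}}=1-(\E|X_1|)^2\,r .
\end{equation}
The two-phase description of the optimum would say that $R_p(r)=\min\{R_{\mathrm{Haar}},R_{\mathrm{Id}}\}$.

\section{Feature Purification}\label{sec:purification}

We first build a gate from sign nodes. We then show how different features can share the nodes that make up their gates.

\subsection{Two Signs Make a Gate}

Define the gate with threshold $e\ge0$ by
\[
\gamma(y,e)=\sgn(y)\,1\{|y|>e\}.
\]
It is the sign of the gated activation of \citet{xing2024}, apart from the boundary convention. Unlike a sign node, it is silent when its feature is inactive. For $\theta>0$ and $|y|\ne\theta|g|$,
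\begin{equation}\label{eq:gate}
\sgn(g+y/\theta)-\sgn(g-y/\theta)=2\gamma(y,\theta|g|).
\end{equation}
We call $g$ the \textbf{reference}. If intercepts are allowed we take $g=1$, and then \eqref{eq:gate} holds for all $y$.

Since $y=\int_0^\infty\gamma(y,e)\,de$, a sum of $q$ gates reconstructs a feature accurately when $q$ is large. Applied directly, however, \eqref{eq:gate} spends $2q$ nodes on each feature. To meet the rank bound we can spend only one.

\subsection{Mixed Nodes Can Be Purified}

\paragraph{Intuition}
Suppose that at most one feature is active. There are two savings.

The first removes the factor $2$. Put $m$ features into one node, and for each feature add a copy of this node with the weight of that feature negated. The difference between the original and a copy is the gate of that feature. So $m+1$ nodes produce $m$ gates.

The second removes the factor $q$. Take $q=2$ and arrange the features in an $N\times N$ grid. Give each row a node that applies the first threshold to the features in that row. Give each column a node that applies the second threshold. Finally, give each cell a node that imitates its row node on the rest of its row, imitates its column node on the rest of its column, and \emph{ignores the cell itself}. In the combination
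\[
(\text{row node})+(\text{column node})-(\text{cell node}),
\]
all other features cancel, while the feature in the cell passes through both thresholds. The row and column nodes number only $2N$. With lines of $q$ different slopes, the same argument gives $q$ thresholds.

\paragraph{Theory}
The next lemma combines the two savings. It holds for any activation.

\begin{lemma}[Purification]\label{lem:purify}
Let $q,m\ge1$ be integers and let $N\ge q$ be a prime. Let $\sigma:\R\to\R$ be measurable, let $g$ be a constant or a random variable, and let $\beta_t,\beta_t'\in\R$ for $t=1,\dots,q$. Put
\[
\psi(y)=\sum_{t=1}^q\big[\sigma(g+\beta_ty)-\sigma(g+\beta'_ty)\big].
\]
On $d_0=N^2m$ features there are
\[
H_0=\Big(1+\frac qN\Big)\Big(1+\frac1m\Big)d_0
\]
nodes of the form $\sigma(g+w^\top Y)$, and fixed linear combinations $V_1,\dots,V_{d_0}$ of these nodes, with the following properties.

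~(1) If at most one of the $d_0$ features is active, then $V_j=\psi(Y_j)$ for all $j$.

~(2) If $|\sigma|\le1$, then $\|V_j-\psi(Y_j)\|_{L^2}\le12\,qN\sqrt m\,p$ for all $j$.
\end{lemma}

We call $V_j$ a \textbf{purified node}. The signal $Y_j$ has $L^2$ norm $\sqrt p$, so the error in (2) becomes negligible as $p\to0$. The proofs for this section are in Appendix~\ref{app:purification}.

\subsection{Purification with Intercepts}

Taking $\psi$ to be a fine uniform quantizer determines the sparse limit of the optimal loss.

\begin{theorem}\label{thm:intercept}
Under Assumption~\ref{ass:data}, for every $c\ge1$,
\[
1-r\ \le\ \Rint_p(r)\ \le\ 1-r+r\cdot O\Big(c^2p^{1/5}+\E(|Z|-c)_+^2\Big).
\]
In particular, $\lim_{p\to0}\Rint_p(r)=1-r$ for every amplitude distribution.
\end{theorem}

At $r=1$ the loss tends to zero, even for continuous amplitudes. That $d$ bits contain enough information is not surprising, since few features are active. The content of Theorem~\ref{thm:intercept} is that a single fixed linear map can read this information from $d$ linear threshold functions.

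\section{Purification without Intercepts}\label{sec:nointercept}

We now set $b=0$, which is the model of \citet{kogler2024}.

\subsection{References from the Data}

Without an intercept, the reference must come from the data. We use a normalized sum of many other features, which is close to $N(0,1)$. One such reference can be shared by the whole network at a negligible cost. Alternatively, each small block of nodes can have its own reference. The block then reports the sign of this reference whenever its features are inactive, and the decoder can use that bit as well.

\subsection{Sparse Rademacher Data}

For Rademacher amplitudes, one gate with a small threshold recovers a feature exactly. Here \eqref{eq:candidates} gives $R_{\mathrm{Id}}=1-pr$.

\begin{theorem}\label{thm:rademacher}
Let $p\in(0,1)$.

~(1) For every amplitude distribution, \textbf{the identity is not optimal}:
\[
R_p(r)\le1-\big(1+(1-p)^2\big)(\E|X_1|)^2\,r<R_{\mathrm{Id}}.
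\]

~(2) For sparse Rademacher data and every integer $m\ge1$, we have $R_p(r)\le1-\kappa_m(p)\,r$, where
\[
\kappa_m(p)=\frac1{m+1}\left(\frac{1-(1-p)^m}{p}+\frac2\pi(1-p)^m\right).
\]

~(3) For sparse Rademacher data, \textbf{neither candidate is optimal}, that is, $R_p(r)<\min\{R_{\mathrm{Haar}},R_{\mathrm{Id}}\}$. Moreover,
\[
1-r\ \le\ R_p(r)\ \le\ 1-r+r\sqrt{2p}.
\]
\end{theorem}

The reason for (1) is that a pure sign node wastes its bit when its feature is inactive. Rotating pairs of features lets it report a second feature in that case. Part (2) uses the first saving of Section~\ref{sec:purification}, with a priority order among the features of a node.

The two-phase description predicts a loss that is constant for $p<2/\pi$. By (3), the optimal loss instead approaches the rank bound at both ends of the interval $(0,1)$.

\subsection{Sparse Gaussian Data}

For Gaussian amplitudes the size of a feature matters, and the threshold $\theta|g|$ in \eqref{eq:gate} is random. A purified node therefore sees the ratio $Z/|g|$ instead of $Z$. For a Gaussian reference, the best estimate of $Z$ from this ratio recovers a fraction $\pi/4$ of the variance, which is more than $2/\pi$.

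\begin{theorem}\label{thm:gaussian}
For sparse Gaussian data, the following hold.

~(1) $R_p(r)\le1-\dfrac\pi4\,r+O(rp^{1/10})$.

~(2) $R_p(r)\le1-\kappa_{\mathrm G}(p)\,r$, where
\[
\kappa_{\mathrm G}(p)=\frac{\sin^21}{2}+\frac{(1-p+p\cos1)^2}{\pi-2p}.
\]
For all $p\le0.4$ we have $\kappa_{\mathrm G}(p)>0.638>2/\pi$, and hence $R_p(r)<\min\{R_{\mathrm{Haar}},R_{\mathrm{Id}}\}$.

~(3) $R_p(r)\ge1-\min\{1,\,2/(\pi p)\}\,r$.
\end{theorem}

Theorem 4.1 of \citet{kogler2024} concerns a randomly initialized gradient method, which alternates exact minimization over $A$ with noisy projected gradient steps on $W$. It states that, for sparse Gaussian data and fixed $r<1$, the loss tends almost surely to $1-2r/\pi$ when first $d$ and then the training time tend to infinity. By Theorem~\ref{thm:gaussian}, this limit is not the global minimum for any $p\le0.4$. As $p\to0$, the gap is at least $(\pi/4-2/\pi-o(1))\,r$, where $\pi/4-2/\pi>0.148$.

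\subsection{Discussion}

Table~\ref{tab:values} evaluates the explicit bounds. The improvement is visible at moderate densities, including the values $p=0.3$, $0.7$ and $0.8$ used in the Rademacher experiments of \citet{kogler2024}.

\begin{table}[ht]
\centering
\begin{tabular}{llcccccc}
\hline
Data & Solution & $p=0.01$ & $0.1$ & $0.3$ & $0.5$ & $0.7$ & $0.8$\\
\hline
Rademacher & Better candidate & 0.363 & 0.363 & 0.363 & 0.363 & 0.300 & 0.200\\
 & Theorem~\ref{thm:rademacher} & 0.077 & 0.195 & 0.278 & 0.341 & 0.237 & 0.168\\
\hline
Gaussian & Better candidate & 0.363 & 0.363 & 0.363 & 0.363 & 0.363 & 0.363\\
 & Theorem~\ref{thm:gaussian} (2) & 0.329 & 0.337 & 0.354 & -- & -- & --\\
\hline
\end{tabular}
\caption{Loss at $r=1$, computed from the formulas, with our bounds rounded up. The Rademacher entries use part (2) with $m=8,2,1,1$ and then part (1). A dash means that the bound gives no improvement.}
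\label{tab:values}
\end{table}

These results have three limits. First, they concern the global optimum and do not decide the conjecture about where SGD ends. They show that if the conjecture holds, then SGD is suboptimal on sparse Rademacher data at every $p<1$. Second, we do not determine $R_p(r)$ at a fixed $p$, and we do not claim that our rates in $p$ are sharp. Third, for Gaussian amplitudes without intercepts, we only place the sparse limit between $1-r$ and $1-\pi r/4$.

\section{Amount of Mixing and Other Tasks}\label{sec:other}

The purified nodes above are combinations of heavily mixed nodes. The next result shows that the mixing cannot be avoided. Define $\Rint_{p,m}(r)$ in the same way as $\Rint_p(r)$, under the constraint $\|W_h\|_0\le m$ for all $h$.

\begin{theorem}\label{thm:mixing}
For sparse Rademacher data and every $m\ge1$,
\[
1-r+\frac r{2m+1}\ \le\ \liminf_{p\to0}\Rint_{p,m}(r)\ \le\ \limsup_{p\to0}\Rint_{p,m}(r)\ \le\ 1-r+\frac r{m+1}.
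\]
\end{theorem}

A threshold node reacts to at most one of the two signs of an isolated feature. Its response therefore has an even component, which occupies part of the span of the nodes without helping the decoder. The lower bound says that these even components take up at least about $1/(2m)$ dimensions for each feature that is recovered.

Lemma~\ref{lem:purify} is also useful beyond reconstruction. Suppose that the task is to compute a function $\varphi$ of every feature.

\begin{proposition}\label{prop:tasks}
Let $\sigma$ be the sign or the ReLU activation. Let $\varphi$ be measurable, with $\varphi(0)=0$ and $\E\varphi(Z)^2=1$, and apply it coordinatewise. With $H=\lfloor rd\rfloor$,
\[
\lim_{p\to0}\ \limsup_{d\to\infty}\ \inf_{A,W,b}\ \frac1{pd}\,\E\big\|\varphi(Y)-A\sigma(W^\top Y+b)\big\|^2=1-r .
\]
\end{proposition}

Thus, in the sparse limit, a function of a feature costs exactly one node, no matter how many nodes are needed to approximate it in isolation. The proofs for this section are in Appendix~\ref{app:other}.

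\section{Conclusion}

A two-layer one-bit autoencoder can exploit sparsity without a nonlinear decoder. In the sparse limit it attains the rank bound for Rademacher amplitudes, and for all amplitudes once intercepts are allowed. For sparse Gaussian data with $p\le0.4$, the loss $1-2r/\pi$ is a limit of the training method and not of the architecture. The better solutions have gated and purified nodes in the span of mixed sign nodes.

It remains open whether $\pi/4$ is the right constant for Gaussian amplitudes without intercepts, and whether the random rotation is optimal for sparse Gaussian data when $p$ is close to $1$. It would also be useful to have a training method that finds the purified solutions.

\newpage
\appendix

\noindent The appendix is organized as follows.
\begin{itemize}
\item Section~\ref{app:lemmas}: two lemmas used in the constructions.
\item Section~\ref{app:purification}: the purification lemma and the model with intercepts.
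\item Section~\ref{app:nointercept}: the model without intercepts.
\item Section~\ref{app:other}: the amount of mixing and other tasks.
\end{itemize}

\section{Some Lemmas}\label{app:lemmas}

A \emph{block} is an autoencoder with $H_0$ nodes that reconstructs $d_0$ features of its own. Its nodes may also read finitely many extra features, which it does not reconstruct. We say that the block has \emph{efficiency} at least $\kappa$ if the total expected squared error on its own features is at most $d_0-\kappa H_0$.

\begin{lemma}\label{lem:tile}
If a block with $d_0\le H_0$ has efficiency at least $\kappa$, then $\Rint_p(r)\le1-\kappa r$. If the block has no intercepts, then $R_p(r)\le1-\kappa r$.
\end{lemma}

\begin{proof}
Suppose that the block reads $L$ extra features. Set aside $L$ features, to be shared by all copies of the block. Place
\[
T=\min\big\{\lfloor H/H_0\rfloor,\ \lfloor(d-L)/d_0\rfloor\big\}
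\]
copies on disjoint sets of the remaining features. Output $0$ on every other coordinate, which has error $1$. The loss is at most $1-\kappa H_0T/d$. Since $r\le1$ and $d_0\le H_0$, we have $H_0T/d\to r$.
\end{proof}

Let $g_L=L^{-1/2}(X'_1+\dots+X'_L)$, where the $X'_l$ are independent features. Let $G\sim N(0,1)$.

\begin{lemma}\label{lem:clt}
Fix $p$. Let $U$ be square integrable and independent of all $g_L$ and of $G$. Let $F:\R^2\to\R$ be bounded, measurable and almost surely continuous at $(U,G)$. As $L\to\infty$, the expectations of $F(U,g_L)$, $UF(U,g_L)$ and $g_LF(U,g_L)$ converge to the corresponding expectations with $G$ in place of $g_L$. In particular, $\E|g_L|\to\sqrt{2/\pi}$ and $P(g_L=0)\to0$.
\end{lemma}

\begin{proof}
The three variables converge in distribution, by the central limit theorem and the continuous mapping theorem. They are bounded in $L^2$ and hence uniformly integrable.
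\end{proof}

\paragraph{Individual references}
Two constructions give each group of nodes its own reference, in the following way. Suppose that $Z$ is symmetric, and let $L$ be a power of $2$. Let $O$ be an orthogonal $L\times L$ matrix with entries $\pm L^{-1/2}$, that is, a normalized Hadamard matrix. For a vector $X'$ of $L$ features, put $(g^{(1)},\dots,g^{(L)})^\top=OX'$. By symmetry, each $g^{(i)}$ has the law of $g_L$. Given estimates $\widehat g^{(i)}$ that are linear in the nodes, we decode $\widehat X'=O^\top\widehat g$. Then
\begin{equation}\label{eq:hadamard}
\|X'-\widehat X'\|^2=\sum_{i=1}^L\big(g^{(i)}-\widehat g^{(i)}\big)^2 .
\end{equation}
So the dependence among the $g^{(i)}$ plays no role in the loss.

\section{Proofs for Section~\ref{sec:purification}}\label{app:purification}

\begin{proof}[Proof of Lemma~\ref{lem:purify}]
Write $\psi_t(y)=\sigma(g+\beta_ty)-\sigma(g+\beta_t'y)$, so that $\psi=\sum_t\psi_t$ and $\psi_t(0)=0$.

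\paragraph{Construction}
Let $\mathcal P=\mathbb Z_N^2$. For $u\in\mathcal P$ and $t\in\{1,\dots,q\}$, let
\[
\ell_t(u)=\{u+(a,ta):a\in\mathbb Z_N\}
\]
be the line of slope $t$ through $u$. There are $qN$ such lines, each with $N$ points. Since $N\ge q$ is prime, the sets $\ell_t(u)\setminus\{u\}$, $t=1,\dots,q$, are pairwise disjoint.

An \emph{index} $\alpha$ is either one of these lines or a point of $\mathcal P$. It has a support $S_\alpha\subseteq\mathcal P$ and a type map $t_\alpha:S_\alpha\to\{1,\dots,q\}$, defined as follows.
\begin{itemize}
\item If $\alpha$ is a line of slope $t$, then $S_\alpha=\alpha$ and $t_\alpha\equiv t$.
\item If $\alpha$ is a point $u$, then $S_\alpha=\bigcup_t\big(\ell_t(u)\setminus\{u\}\big)$, and $t_\alpha=t$ on $\ell_t(u)\setminus\{u\}$.
\end{itemize}

Label the features by $(u,v)\in\mathcal P\times\{1,\dots,m\}$. For each index $\alpha$ and each $i\in\{0,1,\dots,m\}$, create the node
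\[
s_{\alpha,i}=\sigma\Big(g+\sum_{u\in S_\alpha}\sum_{v=1}^m w_{\alpha,i}(u,v)\,Y_{u,v}\Big),\qquad
w_{\alpha,i}(u,v)=\begin{cases}\beta_{t_\alpha(u)},&v\ne i,\\ \beta'_{t_\alpha(u)},&v=i.\end{cases}
\]
There are $(N^2+qN)(m+1)=H_0$ nodes. For $v\ge1$ define
\[
D_{\alpha,v}=s_{\alpha,0}-s_{\alpha,v},\qquad
V_{u,v}=\sum_{t=1}^qD_{\ell_t(u),v}-D_{u,v}.
\]

\paragraph{Cancellation}
Define the remainder $\rho_{\alpha,v}$ by
\[
D_{\alpha,v}=\sum_{u'\in S_\alpha}\psi_{t_\alpha(u')}(Y_{u',v})+\rho_{\alpha,v}.
\]
Substitute this into $V_{u,v}$. For $u'\in\ell_t(u)\setminus\{u\}$, the term $\psi_t(Y_{u',v})$ occurs once with each sign. The term $\psi_t(Y_{u,v})$ occurs once for each $t$, with a plus sign. Hence
\begin{equation}\label{eq:cancel}
V_{u,v}-\psi(Y_{u,v})=\sum_{t=1}^q\rho_{\ell_t(u),v}-\rho_{u,v}.
\end{equation}

Fix $\alpha$ and $v$. Let $k$ be the number of active features in $S_\alpha\times\{v\}$, and let $k'\ge k$ be the number in $S_\alpha\times\{1,\dots,m\}$. If $k=0$, then $s_{\alpha,0}$ and $s_{\alpha,v}$ have the same input, so $\rho_{\alpha,v}=0$. If $k=k'=1$ and $(u',v)$ is the active feature, then $D_{\alpha,v}=\psi_{t_\alpha(u')}(Y_{u',v})$, and again $\rho_{\alpha,v}=0$. Together with \eqref{eq:cancel}, this proves (1).

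\paragraph{Collisions}
Assume $|\sigma|\le1$. In the remaining case we have $k\ge1$ and $k'\ge2$. Then $|\rho_{\alpha,v}|\le2+2k\le4k$ and $k\le k'\le2(k'-1)$. Therefore, in all cases,
\[
\rho_{\alpha,v}^2\le32\,k(k'-1).
\]
The product $k(k'-1)$ counts ordered pairs of distinct active features, the first in $S_\alpha\times\{v\}$ and the second in $S_\alpha\times\{1,\dots,m\}$. Its mean is at most $|S_\alpha|^2mp^2$. Thus $\|\rho_{\alpha,v}\|_{L^2}\le\sqrt{32m}\,|S_\alpha|\,p$. The sizes of the $q+1$ supports in \eqref{eq:cancel} sum to at most $2qN$. Part (2) follows from the triangle inequality and $2\sqrt{32}<12$.
\end{proof}

For the one-bit autoencoder we use Lemma~\ref{lem:purify} with
\begin{equation}\label{eq:params}
q=\lceil p^{-1/10}\rceil,\qquad m=q^2,\qquad N\text{ a prime in }[q^3,2q^3].
\end{equation}
Such a prime exists by Bertrand's postulate.

\begin{lemma}\label{lem:loss}
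Take $q$ as in \eqref{eq:params}, $\sigma=\sgn$ and $\psi$ as in Lemma~\ref{lem:purify}. Let the reference be either a constant or a copy of $g_L$ independent of $Z$. For $c>0$, put $\eta_0=\|Z-\frac c{2q}\psi(Z)\|_{L^2}$. Then
\[
\Rint_p(r)\le1-r+r\Big[\big(\eta_0+192\,c\,p^{1/10}\big)^2+2p^{1/5}\Big].
\]
If the reference is $g_L$, the same bound holds for $R_p(r)$.
\end{lemma}

\begin{proof}
Use the block of Lemma~\ref{lem:purify} with the parameters \eqref{eq:params}. If the reference is $g_L$, form it from $L$ extra features, so that the block has no intercepts. Decode
\[
\widehat X_j=\frac{c}{2q\sqrt p}\,V_j .
\]
The variable $Y_j-\frac c{2q}\psi(Y_j)$ vanishes when feature $j$ is inactive, so its $L^2$ norm is $\sqrt p\,\eta_0$. Since $q\le2p^{-1/10}$, we have $N\sqrt m\le2q^4\le32p^{-2/5}$. Lemma~\ref{lem:purify} (2) gives
\[
\|X_j-\widehat X_j\|_{L^2}\le\eta_0+6cN\sqrt{mp}\le\eta_0+192\,c\,p^{1/10}=:\eta .
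\]
The efficiency is at least $(1-\eta^2)d_0/H_0$. Also
\[
1\ge\frac{d_0}{H_0}\ge1-\frac qN-\frac1m\ge1-2p^{1/5}.
\]
So the efficiency is at least $1-2p^{1/5}-\eta^2$, and Lemma~\ref{lem:tile} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:intercept}]
The lower bound is \eqref{eq:rank}. For the upper bound, take $g=1$, $\theta_t=c(t-\frac12)/q$ and $\beta_t=-\beta'_t=1/\theta_t$. By \eqref{eq:gate},
\[
\frac c{2q}\psi(y)=\frac cq\sum_{t=1}^q\gamma(y,\theta_t).
\]
This rounds $y$ to a nearest multiple of $c/q$ in $[-c,c]$. It differs from $y$ by at most $c/(2q)+(|y|-c)_+$. Hence $\eta_0\le c\,p^{1/10}+\|(|Z|-c)_+\|_{L^2}$, and Lemma~\ref{lem:loss} gives the stated bound. For the limit, take $c=p^{-1/20}$ and use $\E Z^2<\infty$.
\end{proof}

\section{Proofs for Section~\ref{sec:nointercept}}\label{app:nointercept}

\subsection{Proof of Theorem~\ref{thm:rademacher}}

\paragraph{Part (1)}
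Let $\mu=\E|X_1|>0$ and $a=1-p$. Rotate two features:
\[
U_1=\frac{X_1+aX_2}{\sqrt{1+a^2}},\qquad U_2=\frac{X_2-aX_1}{\sqrt{1+a^2}}.
\]
Use the two nodes $\sgn(U_i)$, estimate $U_i$ by $(\E|U_i|)\sgn(U_i)$, and rotate back. The total error is $2-(\E|U_1|)^2-(\E|U_2|)^2$.

Put $\zeta_i=\xi_i\sgn(Z_i)$. The variable $\zeta_1+(1-\xi_1)\zeta_2$ has absolute value at most $1$. By independence and $\E X_2=0$,
\[
\E|X_1+aX_2|\ \ge\ \E\big[(X_1+aX_2)\big(\zeta_1+(1-\xi_1)\zeta_2\big)\big]=\mu+a(1-p)\mu=(1+a^2)\mu .
\]
Testing against $\zeta_2-(1-\xi_2)\zeta_1$ gives the same bound for $\E|X_2-aX_1|$. Thus $(\E|U_i|)^2\ge(1+a^2)\mu^2$ for $i=1,2$. Apply Lemma~\ref{lem:tile} with $d_0=H_0=2$.

\paragraph{Part (2)}
Take $L$ groups of $m$ features, and $L$ further features that provide one individual reference for each group. Consider one group, with features $Y_1,\dots,Y_m\in\{0,\pm1\}$ and reference $g$. Since $|g|\le\sqrt{L/p}$, we can choose $\delta>0$ so that $\delta|g|<2^{-m}$ always. Use the $m+1$ nodes
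\begin{equation}\label{eq:list}
s_0=\sgn\Big(\delta g+\sum_{i=1}^m2^{-i}Y_i\Big),\qquad
s_v=\sgn\Big(\delta g+\sum_{i\ne v}2^{-i}Y_i-2^{-v}Y_v\Big),\quad v=1,\dots,m.
\end{equation}
We have $\sum_{i>v}2^{-i}+\delta|g|<2^{-v}$, so the first active feature determines every node. If no feature is active, every node equals $\sgn(g)$. Therefore
\begin{align*}
D_v&:=\tfrac12(s_0-s_v)=Y_v\,1\{Y_1=\dots=Y_{v-1}=0\},\\
S&:=s_0-\sum_{v=1}^mD_v=\sgn(g)\,1\{Y_1=\dots=Y_m=0\}.
\end{align*}
Decode $\widehat X_v=D_v/\sqrt p$ and $\widehat g=(\E|g_L|)\,S$. Since $g$ is independent of the group,
\[
\E(X_v-\widehat X_v)^2=1-(1-p)^{v-1},\qquad \E(g-\widehat g)^2=1-(\E|g_L|)^2(1-p)^m .
\]
By \eqref{eq:hadamard}, the $L$ groups together with the reference features form a block with $d_0=H_0=L(m+1)$ and efficiency
\[
\frac1{m+1}\Big(\sum_{v=1}^m(1-p)^{v-1}+(\E|g_L|)^2(1-p)^m\Big).
\]
Apply Lemma~\ref{lem:tile}, and then let $L\to\infty$ using Lemma~\ref{lem:clt}.

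\paragraph{Part (3)}
We must exceed the efficiency $\max\{2/\pi,p\}$, where $2/\pi<0.637$. If $p\le0.55$, then
\[
\kappa_1(p)=\frac12+\frac{1-p}\pi>0.643>\max\{2/\pi,p\}.
\]
If $p\ge0.55$, part (1) gives the efficiency $f(p)=p(1+(1-p)^2)>p$. Since $f'(p)=3p^2-4p+2>0$, we also have $f(p)\ge f(0.55)>0.66>2/\pi$. This proves the strict inequality.

Next, $(1-p)^{v-1}\ge1-(v-1)p$ gives
\[
\kappa_m(p)\ge\frac{m-pm(m-1)/2}{m+1}\ge1-\frac1{m+1}-\frac{pm}2 .
\]
For $m=\lfloor\sqrt{2/p}\rfloor\ge1$, each subtracted term is at most $\sqrt{p/2}$. The lower bound is \eqref{eq:rank}. \qed

\subsection{Proof of Theorem~\ref{thm:gaussian}}

Write the independent standard Gaussians $(Z,G)$ as $(\varrho\cos\omega,\varrho\sin\omega)$. The angle $\omega$ is uniform and independent of $\varrho$, with $\E\varrho=\sqrt{\pi/2}$ and $\E\varrho^2=2$.

\paragraph{Part (1)}
Let $c=\sqrt{\pi/2}$. Then
\[
\E(Z-c\cos\omega)^2=\E(\varrho-c)^2\,\E\cos^2\omega=1-\frac\pi4 .
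\]
Take $q$ as in \eqref{eq:params}. Define $\theta_t>0$ by $\theta_t/\sqrt{1+\theta_t^2}=(t-\frac12)/q$. The event $|Z|>\theta_t|G|$ is the event $|\cos\omega|>(t-\frac12)/q$. Hence, almost surely,
\[
\Big|\frac1q\sum_{t=1}^q\gamma(Z,\theta_t|G|)-\cos\omega\Big|\le\frac1{2q}.
\]
Apply Lemma~\ref{lem:loss} with the reference $g_L$ and $\beta_t=-\beta_t'=1/\theta_t$. As a function of $(Z,g_L)$, the variable $\psi(Z)$ is bounded, and it is continuous outside finitely many lines. Expand $\eta_0^2$ and apply Lemma~\ref{lem:clt} to this function and its square. By \eqref{eq:gate},
\[
\lim_{L\to\infty}\eta_0=\Big\|Z-\frac cq\sum_{t=1}^q\gamma(Z,\theta_t|G|)\Big\|_{L^2}\le\sqrt{1-\frac\pi4}+\frac c{2q}.
\]
Since $1/q\le p^{1/10}$, Lemma~\ref{lem:loss} gives $R_p(r)\le1-r+r\big(1-\pi/4+O(p^{1/10})\big)$.

\paragraph{Part (2)}
Take $L$ features, and $L$ further features that provide one individual reference for each of them. For a feature $X=Y/\sqrt p$ with reference $g$, use the two nodes $s_\pm=\sgn(g\pm Y\tan1)$. Put
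\[
D=\tfrac12(s_+-s_-),\qquad S=\tfrac12(s_++s_-).
\]
Estimate $X$ by the best multiple of $D$, and $g$ by the best multiple of $S$. By \eqref{eq:hadamard}, this is a block with $d_0=H_0=2L$ and efficiency
\begin{equation}\label{eq:twonode}
\frac12\left(\frac{(\E XD)^2}{\E D^2}+\frac{(\E gS)^2}{\E S^2}\right).
\end{equation}

By Lemma~\ref{lem:clt}, as $L\to\infty$ we may compute the four expectations with $g=G$. Let $\mathcal E=\{|G|<|Y|\tan1\}$. Almost surely, $D=\sgn(Y)1_{\mathcal E}$ and $S=\sgn(G)1_{\mathcal E^c}$. If the feature is inactive, $\mathcal E$ does not occur. If it is active, the angle of $(|Z|,|G|)$ is uniform on $[0,\pi/2]$, and $\mathcal E$ says that this angle is less than $1$. Integrating in polar coordinates,
\begin{align*}
\E XD&=\sqrt{2p/\pi}\,\sin1, & \E D^2&=2p/\pi,\\
\E GS&=\sqrt{2/\pi}\,(1-p+p\cos1), & \E S^2&=1-2p/\pi .
\end{align*}
So \eqref{eq:twonode} tends to $\kappa_{\mathrm G}(p)$, and Lemma~\ref{lem:tile} gives the bound.

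With $a=1-\cos1$, the derivative of $(1-ap)^2/(\pi-2p)$ has the sign of $1+ap-\pi a$. Since $0.459<a<0.460$, this is negative for $p\le0.4$. Using $\sin^21>0.7080$, we obtain for $p\le0.4$
\[
\kappa_{\mathrm G}(p)\ge\kappa_{\mathrm G}(0.4)>0.3540+\frac{0.816^2}{2.342}>0.638 .
\]
Finally, $(\E|X_1|)^2=2p/\pi<2/\pi$, so the better candidate is $R_{\mathrm{Haar}}$.

\paragraph{Part (3)}
We use the theorem of \citet{shevchenko2023}: for $X\sim N(0,I_d)$ and $H\le d$, every sign autoencoder with nonzero weight vectors and no intercepts satisfies $\E\big[\|X\|^2-\|X-\widehat X\|^2\big]\le2H/\pi$.

Condition on the mask. Set to zero the rows of $W$ and $A$ that belong to inactive features. This leaves the nodes unchanged and does not increase the error. A node whose weight vector is now zero is constant. It is orthogonal to $X$ and to the nonconstant nodes, which are odd functions almost everywhere, so deleting all such nodes does not increase the error either. Now fill the inactive coordinates with independent $N(0,1/p)$ variables. This does not change $\|X\|^2-\|X-\widehat X\|^2$, and it makes the input $N(0,I_d/p)$. The theorem bounds the conditional mean of this difference by $2H/(\pi p)$. Average over the mask and combine with \eqref{eq:rank}. \qed

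\paragraph{Ties}
In Theorem~\ref{thm:rademacher} (1), the error is the same for any rule that assigns $\pm1$ to a zero input. In the other constructions of this section, a node has zero input only if its reference is zero, up to a null event. This has probability $P(g_L=0)\to0$. For fixed $p$, each estimate of a feature or a reference uses a bounded number of nodes with bounded coefficients as $L\to\infty$. Hence changing the rule for ties, including to a random rule, does not change the limiting efficiencies.

\section{Proofs for Section~\ref{sec:other}}\label{app:other}

\subsection{Proof of Theorem~\ref{thm:mixing}}

\paragraph{Upper bound}
In \eqref{eq:list}, replace $\delta g$ by the intercept $2^{-m-1}$. Each node then reads $m$ features. Decoding $\widehat X_v=D_v/\sqrt p$ gives a block with $d_0=m$, $H_0=m+1$ and efficiency $\frac1{m+1}\sum_{v=1}^m(1-p)^{v-1}$. This tends to $m/(m+1)$ as $p\to0$. The tiling in Lemma~\ref{lem:tile} preserves the constraint $\|W_h\|_0\le m$.

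\paragraph{Lower bound}
Assume $3mp<1$, and consider any $H$ nodes $s_h$ that read at most $m$ features each. View them as functions of $Y$, and put $u_h=1\{s_h(Y)\ne s_h(0)\}$. Let $\Pi$ be the orthogonal projection in $L^2$ onto
\[
\mathcal V=\operatorname{span}\{u_h-\E u_h:h=1,\dots,H\}.
\]
Every $\widehat X_j$ is a constant plus an element of $\mathcal V$, and $\E X_j=0$. Hence
\begin{equation}\label{eq:proj}
\E\|X-\widehat X\|^2\ge d-\sum_j\|\Pi X_j\|_{L^2}^2 .
\end{equation}
Let $B_j=(\xi_j-p)/\sqrt{p(1-p)}$. The $2d$ variables $X_j,B_j$ are orthonormal, so
\begin{equation}\label{eq:budget}
\sum_j\big(\|\Pi X_j\|_{L^2}^2+\|\Pi B_j\|_{L^2}^2\big)\le\dim\mathcal V\le H .
\end{equation}
Call feature $j$ \emph{visible} if $u_h(e_j)=1$ or $u_h(-e_j)=1$ for some $h$, where $e_j$ is the $j$th unit vector.

\emph{Visible features.} Let $h$ be such a node. A threshold function is monotone in each coordinate, so for each $i$ at most one of $u_h(e_i)$ and $u_h(-e_i)$ equals $1$. Separating the case of one active feature in the node from the case of several,
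\[
\E u_h\le\frac{mp}2+\binom m2p^2\le\frac{mp}2(1+mp).
\]
With probability at least $1-mp$, no feature of the node other than $j$ is active. Thus $\E[u_h\mid\xi_j=1]\ge(1-mp)/2$ and $\E[u_h\mid\xi_j=0]\le mp$. It follows that
\[
\E[u_hB_j]=\sqrt{p(1-p)}\,\big(\E[u_h\mid\xi_j=1]-\E[u_h\mid\xi_j=0]\big)\ge\tfrac12\sqrt{p(1-p)}\,(1-3mp).
\]
Projecting onto the single vector $u_h-\E u_h$, whose squared norm is at most $\E u_h$, we get
\[
\|\Pi B_j\|_{L^2}^2\ge\frac{(1-p)(1-3mp)^2}{2m(1+mp)}=:\lambda .
\]
Since $\|\Pi X_j\|_{L^2}^2\le1$, this gives $\|\Pi B_j\|_{L^2}^2\ge\lambda\|\Pi X_j\|_{L^2}^2$. By \eqref{eq:budget},
\[
\sum_{j\text{ visible}}\|\Pi X_j\|_{L^2}^2\le\frac H{1+\lambda}.
\]

\emph{Invisible features.} Let $n_j$ be the number of nodes that read feature $j$. Let $\mathcal E_j$ be the event that all other features read by these nodes are inactive. It is independent of $X_j$, and $P(\mathcal E_j^c)\le n_jmp$. If $j$ is invisible, then on $\mathcal E_j$ no node depends on $X_j$. As $\E X_j=0$, the variable $X_j1_{\mathcal E_j}$ is orthogonal to $\mathcal V$. Hence
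\[
\|\Pi X_j\|_{L^2}^2\le\E\big[X_j^21_{\mathcal E_j^c}\big]\le n_jmp .
\]
Since $\sum_jn_j\le mH$, the invisible features contribute at most $m^2pH$ in total.

By \eqref{eq:proj},
\[
\Rint_{p,m}(r)\ge1-r\Big(\frac1{1+\lambda}+m^2p\Big).
\]
As $p\to0$ we have $\lambda\to1/(2m)$, and the right side tends to $1-r+r/(2m+1)$. \qed

\subsection{Proof of Proposition~\ref{prop:tasks}}

\paragraph{Lower bound}
The variables $\varphi(Y_j)$ are independent, with variance $p-p^2(\E\varphi(Z))^2\ge p(1-p)$. So $\E\varphi(Y)\varphi(Y)^\top\succeq p(1-p)I_d$. The output lies in a fixed subspace of dimension at most $H$. The normalized loss is therefore at least $(1-p)(1-r)$.

\paragraph{Upper bound}
Let $\nu$ be the law of $Z$, and put $\chi_\beta(z)=\sigma(\beta z-1)-\sigma(-1)$. For the sign activation, $\chi_\beta(z)=2\cdot1\{\beta z\ge1\}$. The span of these functions contains the indicators of $[a,a')$ and $(-a',-a]$ for all $0<a<a'$. For ReLU, $\chi_\beta(z)=(\beta z-1)_+$. The span then contains every continuous piecewise linear function with compact support in $\R\setminus\{0\}$. Since $\nu(\{0\})=0$, the span is dense in $L^2(\nu)$ in both cases.

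Fix $\varepsilon\in(0,1)$, and approximate $\varphi$ within $\varepsilon$ in $L^2(\nu)$ by a combination of the $\chi_\beta$ with rational coefficients. With a common denominator $K$, this combination is $K^{-1}$ times a finite sum of terms $\pm\chi_\beta$, with repetitions allowed. It therefore equals $\psi/K$, where $\psi$ is as in Lemma~\ref{lem:purify} with $g=-1$. Here we use the pair $(\beta_t,\beta_t')=(\beta,0)$ for a plus sign and $(0,\beta)$ for a minus sign.

Choose $N$ and $m$ so that $q/N+1/m\le\varepsilon$. The resulting block does not depend on $p$. Let it output $V_j/K$. By Lemma~\ref{lem:purify} (1), the event that at most one of its features is active contributes at most $p\varepsilon^2$ to $\E(\varphi(Y_j)-V_j/K)^2$. The complementary event has probability at most $d_0^2p^2$. Given any mask, the second moment of $\varphi(Y_j)-V_j/K$ is bounded by a constant that does not depend on $p$, because $|\sigma(t)|\le1+|t|$ and $\E Z^2=\E\varphi(Z)^2=1$. Hence
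\[
\frac1p\,\E\big(\varphi(Y_j)-V_j/K\big)^2\le\varepsilon^2+Cp,
\]
where $C$ depends only on the block.

Tile the features as in Lemma~\ref{lem:tile}. A coordinate with output $0$ again has normalized error $1$, and $d_0/H_0\ge1-\varepsilon$. So the limiting normalized loss is at most $1-r+r(\varepsilon+\varepsilon^2+Cp)$. Let $p\to0$ and then $\varepsilon\to0$. \qed

\end{document}
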